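# Beyond Exhaustive Search for Balanced Queries in Interactive Knowledge Base Debugging

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive debugger locates the faults of a knowledge base by asking queries that discriminate between candidate repairs, called diagnoses. Rodler showed that *canonical* queries can be optimized without a logical reasoner. His search returns a canonical query within a threshold $t$ of an ideal split if there is one, and a best canonical query otherwise. It may visit $2^{\Omega(n)}$ states for $n$ diagnoses, even at a fixed threshold.

For the entropy and split-in-half measures, we obtain the same guarantee much faster, still without a reasoner. Let $L$ be the total size of the diagnoses. For every fixed relative threshold $0<t<1/2$, we need $O(L^{\lceil 1/(4t)-1/2\rceil})$ operations, and only $O(L)$ if diagnoses have bounded average size. At threshold zero the problem is NP-hard. We nevertheless solve it for split-in-half in time $L^{O(n^{2/3})}$, which is subexponential in $n$ when $L$ is polynomial in $n$. For entropy the time is $L^{O((nW)^{1/3})}$, where $W$ is a common denominator of the probabilities.

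We also refute the conjecture that canonical queries realize every attainable split in which all diagnoses predict an answer. For logics with conjunction and disjunction we characterize these splits. If, moreover, only consistency is required and there is at most one negative test case, both measures can be optimized over *all* queries without a reasoner.

## 1 Introduction

A knowledge base (KB) that is inconsistent or has unwanted consequences can usually be repaired in many ways. An interactive debugger computes some of the candidate repairs, the *leading diagnoses*, and asks the user whether certain formulas should hold. Each answer rules out some diagnoses. The two standard quality measures, entropy (ENT) and split-in-half (SPL), favor queries that divide the leading diagnoses evenly, by probability and by number, respectively.

Rodler [1] removed the reasoner from the search for such queries. The effect of a query made of KB axioms can be read off the diagnoses. The main result of [1] is a sound, complete and optimal search through the resulting *canonical q-partitions*. Two limitations remain:

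(a) The search takes exponential time in the worst case, even with a fixed tolerance.

(b) Its optimality is relative to canonical q-partitions. The extension to other queries rests on a conjecture [3, Conjecture 1 and Theorem 3].

We address (a) for ENT and SPL, in every logic admitted in [1]. For a fixed positive relative threshold, it suffices to guess a few influential axioms and add the others one at a time. This gives polynomial time (Theorem 1).

That argument fails at threshold zero, the setting used for SPL in [1, 3]. Here we prove a structural result: every attainable split size is attained by a query that can be described by $O(n^{2/3})$ axioms and diagnoses. Enumerating the descriptions gives an exact algorithm (Theorem 2).

Concerning (b), the conjecture is false, even for Horn KBs. For logics with conjunction and disjunction, Theorem 3 replaces it by an exact criterion that needs polynomially many reasoner calls.

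Section 2 fixes the terminology. Section 3 discusses earlier work and presents the algorithms, hardness results and completeness results. Section 4 concludes.

## 2 Preliminaries

### 2.1 Assumptions

As in [1], entailment is monotonic, idempotent and extensive. Only Section 3.4 requires more. KBs and queries are finite sets of formulas. Arithmetic operations on probabilities count as single steps.

### 2.2 Knowledge Base Debugging: Basics

A *diagnosis problem instance* (DPI) $\langle\mathcal K,\mathcal B,P,N\rangle_R$ consists of possibly faulty axioms $\mathcal K$, background knowledge $\mathcal B$, positive and negative test cases $P$ and $N$, and requirements $R$. The requirements are consistency and optionally coherency. A KB is *faulty* if it violates a requirement or entails a member of $N$. We write $U_{\mathbf X}$ for the union of a family $\mathbf X$.

A set $\mathcal D\subseteq\mathcal K$ is a *diagnosis* if $(\mathcal K\setminus\mathcal D)\cup\mathcal B\cup U_P$ is not faulty. Throughout, $\mathbf D=\{\mathcal D_1,\dots,\mathcal D_n\}$ is a set of $n\ge2$ subset-minimal diagnoses, with positive rational probabilities $p(\mathcal D_i)$ summing to 1. We put
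$$\mathcal K_i^*:=(\mathcal K\setminus\mathcal D_i)\cup\mathcal B\cup U_P,\qquad L:=\sum_i|\mathcal D_i|.$$
By minimality, the diagnoses are pairwise incomparable, and
$$\mathcal K_i^*\cup\{x\}\text{ is faulty for every }x\in\mathcal D_i.\tag{1}$$
Both $n$ and $|U_{\mathbf D}|$ are at most $L$.

### 2.3 Interactive Knowledge Base Debugging: Basics

**Q-Partitions.** A set of formulas $Q$ partitions $\mathbf D$ into
$$\mathbf D^+(Q):=\{\mathcal D_i\mid\mathcal K_i^*\models Q\},\qquad \mathbf D^-(Q):=\{\mathcal D_i\mid\mathcal K_i^*\cup Q\text{ is faulty}\},$$
and the remainder $\mathbf D^0(Q)$. If the first two parts are non-empty, then $Q$ is a *query* and $\langle\mathbf D^+,\mathbf D^-,\mathbf D^0\rangle$ is its *q-partition*. We call a q-partition *strong* if $\mathbf D^0=\emptyset$.

For $X\subseteq\mathcal K$, let $C(X):=\{\mathcal D\in\mathbf D\mid\mathcal D\cap X\ne\emptyset\}$. By (1) and extensiveness, $X$ induces the partition $\langle\mathbf D\setminus C(X),C(X),\emptyset\rangle$. The q-partitions of this form are the *canonical* ones [1, Section 3.4].

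**Lemma 1** ([1]). *A partition $\langle\mathbf D^+,\mathbf D^-,\emptyset\rangle$ with two non-empty sides is a canonical q-partition iff no member of $\mathbf D^-$ is contained in $U_{\mathbf D^+}$.*

*Proof.* If $\mathbf D^-=C(X)$, then $X$ avoids $U_{\mathbf D^+}$ and meets each member of $\mathbf D^-$. For the converse, take $X:=U_{\mathbf D}\setminus U_{\mathbf D^+}$. ∎

**Measures.** With $h$ the binary entropy function, the measures to be minimized are [1, 6]
$$\mathsf{ENT}=1+p(\mathbf D^0)-h\big(p(\mathbf D^+)+\tfrac12p(\mathbf D^0)\big),\qquad \mathsf{SPL}=\big||\mathbf D^+|-|\mathbf D^-|\big|+|\mathbf D^0|.$$

## 3 Query Computation

We treat both measures together, using weights $w:=p$ for ENT and $w:=1/n$ for SPL. Each measure ranks strong q-partitions by their *deviation* $|w(\mathbf D^-)-\frac12|$. A strong q-partition with deviation at most $t$ is a *goal*. For SPL, this corresponds to the absolute threshold $tn$ in [1]. The guarantee proved in [1] for the procedure findQPartition amounts to solving the following problem.

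**Problem Definition 1.** *Given $\mathbf D$, $w$ and $0\le t<\frac12$, return a canonical goal if one exists, and otherwise a canonical q-partition of least deviation.*

Write $f(X):=w(C(X))$, and apply the words deviation and goal to $X$ as well. A set $X$ that is not a query has deviation $\frac12$. Every canonical q-partition has smaller deviation, and one exists by incomparability. We may therefore optimize over all $X\subseteq U_{\mathbf D}$.

### 3.1 Related Work

The search of [1] was developed further in [2–5]. It performs well in experiments, but we know of no earlier subexponential worst-case bound for Problem 1. The worst case does occur.

**Example 1.** Let $n=3r$ with $r\ge3$. Take $r$ singleton diagnoses and the $2r$ diagnoses $Y\setminus\{y\}$, $y\in Y$, where $Y$ consists of $2r$ further axioms. Then $|C(X)|\le r$ or $|C(X)|\ge2r-1$ for all $X$. With uniform weights and $t<\frac16-\frac1n$, there is no goal. The search of [1] prunes only when $\mathbf D^+$ reaches half of the diagnoses. It thus visits all $2^r-1$ non-empty sets of singleton diagnoses.

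Canonical queries can be viewed as pooled tests on a hypergraph. Nikpey et al. [7] choose informative tests of this kind greedily in order to bound the number of tests. For diagnoses of size two, the exact SPL problem asks for an induced subgraph with a prescribed number of edges. Lin and Chen [8] proved that problem fixed-parameter tractable. Our results allow diagnoses of any size.

Several of our ideas have precedents:

- Guessing large items and filling up with small ones goes back to Sahni [9]. Approximation schemes for knapsack problems with graph constraints appear in [10, 11].
- Exchanging equal sums to move a solution towards a greedy one underlies proximity results in integer programming, e.g. [12]. Those concern linear objectives. The new point in Lemma 3 is to make such an exchange work for overlapping sets.
- The weighting in our Vertex Cover reduction follows [10].
- The two-label condition in Proposition 2 is that of the homogeneous set sandwich problem [13].

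Subexponential algorithms have recently been reported for other covering problems, namely Exact Cover measured by the number of sets [14] and Set Cover with bounded set size [15]. We do not use them. In view of these developments, we state hardness through reductions and do not assume the Exponential Time Hypothesis.

### 3.2 Finding Optimal Q-Partitions

#### 3.2.1 Positive Thresholds

Fix $0<t<\frac12$ and let $k:=\lceil\frac1{4t}-\frac12\rceil$. Call $X$ *low* if $f(X)<\frac12-t$. The *gain* of an axiom $x$ over $Z$ is $f(Z\cup\{x\})-f(Z)$. Gains are non-negative and cannot increase as $Z$ grows. Call $x$ *heavy* if $f(\{x\})>2t$.

**Algorithm 1.** For every low set $Z$ of at most $k-1$ heavy axioms:

1. Record $Z\cup\{x\}$ for every $x\in U_{\mathbf D}$.
2. List the axioms $y_1,\dots,y_r\in U_{\mathbf D}$ whose gain over $Z$ is at most $2t$. Record $Z\cup\{y_1,\dots,y_j\}$ for $0\le j\le r$.

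Return the partition induced by a recorded set of least deviation.

**Theorem 1.** *Let $0<t<\frac12$, and let $d:=\sum_iw(\mathcal D_i)|\mathcal D_i|$ be the average diagnosis size. Algorithm 1 solves Problem 1 without reasoner calls, using*
$$O\Big(\min\big\{L^{k},\ (6d)^{1/(4t)}L\big\}\Big)$$
*operations.*

*Proof.* *(Optimality):* Let $X\subseteq U_{\mathbf D}$ have least deviation. We show that some recorded set is a goal or is as good as $X$.

Start with $Z=\emptyset$. As long as some $x\in X$ has gain above $2t$ and $Z\cup\{x\}$ is low, add $x$ to $Z$. All added axioms are heavy. Moreover $2t|Z|\le f(Z)<\frac12-t$, so $|Z|\le k-1$. Hence the algorithm examines the final $Z$.

Suppose some $x\in X$ still has gain above $2t$. Then the recorded set $Z\cup\{x\}\subseteq X$ is not low. Either it is a goal, or $\frac12+t<f(Z\cup\{x\})\le f(X)$ and it is as good as $X$.

Otherwise $X\subseteq Z':=Z\cup\{y_1,\dots,y_r\}$. If $Z'$ is low, then $f(X)\le f(Z')<\frac12-t$, so $Z'$ is as good as $X$. If not, consider the first set in step 2 that is not low. Its value exceeds that of a low set by at most $2t$, so it is a goal.

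*(Running time):* For one $Z$, all gains and recorded values can be computed in $O(L)$ operations by scanning the axiom–diagnosis incidences. There are at most $2L^{k-1}$ sets $Z$, which gives the first bound.

Since $\sum_xf(\{x\})=d$, the number $b$ of heavy axioms is at most $d/(2t)$. Put $a:=1/(4t)$, so that $k-1\le a$ and $b\le2da$. As $d\ge1$, the number of sets $Z$ is at most
$$\sum_{j\le a}\binom bj\le(2d)^a\Big(1+\frac1{2d}\Big)^b\le(2\mathrm e d)^a\le(6d)^a.\qquad∎$$

#### 3.2.2 Threshold Zero

An exact solution may involve many axioms of small gain, and adding such axioms greedily can jump over the target. We show that a solution can nevertheless be rearranged until almost all of it follows a simple rule. We need a classical fact (cf. [16]), whose proof we include.

**Lemma 2.** *Any two sequences of $\Delta$ integers from $\{1,\dots,\Delta\}$ have non-empty subsequences with equal sums.*

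*Proof.* Let $A_0,\dots,A_\Delta$ and $B_0,\dots,B_\Delta$ be the partial sums, starting from 0, where w.l.o.g. $A_\Delta\le B_\Delta$. Let $j(i)$ be the least index with $B_{j(i)}\ge A_i$. The $\Delta+1$ differences $B_{j(i)}-A_i$ lie in $\{0,\dots,\Delta-1\}$. Two of them coincide, say for $i<i'$. Then $B_{j(i')}-B_{j(i)}=A_{i'}-A_i>0$. ∎

**Lemma 3 (Short Descriptions).** *Let $\Omega$ be a finite set with positive integer weights, and let $c,\Delta\ge1$ be integers. Let $G_1,\dots,G_m\subseteq\Omega$ each have at most $c$ elements and weight at most $\Delta$. If some union of these sets has weight $s$, then so does a union of the form*
$$\bigcup_{j\in J}G_j\ \cup\bigcup_{j\le i,\ G_j\cap E=\emptyset}G_j,\tag{2}$$
*where $0\le i\le m$, $E\subseteq\Omega$, $|E|\le c\Delta$ and $|J|\le3c\Delta$.*

*Proof.* To each union $U$ assign the vector in $\{0,1\}^m$ whose $j$-th entry is 1 iff $G_j\subseteq U$. Among the unions of weight $s$, choose $U$ with the lexicographically largest vector. Call $j$ *missing* if $G_j\not\subseteq U$, and call $G_j\setminus U$ its *outer part*.

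*(Choice of $i$ and $E$):* Let $i\in\{0,\dots,m\}$ be largest such that there are no $\Delta$ missing indices $j\le i$ with pairwise disjoint outer parts. Take a maximal family of missing indices $j\le i$ with pairwise disjoint outer parts, and let $E$ be the union of these parts.

Then $|E|\le c\Delta$ and $E\cap U=\emptyset$. By maximality of the family, $E$ meets $G_j$ for every missing $j\le i$. Thus, for $j\le i$,
$$G_j\subseteq U\iff G_j\cap E=\emptyset.$$
Let $A$ be the union of the sets $G_j\subseteq U$ with $j\le i$. This is the second term of (2).

*(Choice of $J$):* Let $J$ be subset-minimal with $U=A\cup\bigcup_{j\in J}G_j$. Suppose for a contradiction that $|J|>3c\Delta$.

Then $U\ne A$, so $i<m$. By the choice of $i$, there is a set $I\subseteq\{1,\dots,i+1\}$ of $\Delta$ missing indices with pairwise disjoint outer parts, and it must contain $i+1$. In particular $i+1$ is missing, so
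$$G_j\subseteq A\quad\text{for every non-missing }j\le i+1.\tag{3}$$

*(Sets that can be removed independently):* For $j\in J$ define the *private part*
$$P_j:=G_j\setminus\Big(A\cup\bigcup_{j'\in J\setminus\{j\}}G_{j'}\Big).$$
The private parts are pairwise disjoint, and they are non-empty by minimality of $J$. The set $H:=\bigcup_{j\in I}G_j$ has at most $c\Delta$ elements. Hence $J':=\{j\in J\mid P_j\cap H=\emptyset\}$ has more than $2c\Delta$ members.

For each $j\in J'$ and each $z\in G_j\setminus(A\cup P_j)$, choose an index $j'\in J\setminus\{j\}$ with $z\in G_{j'}$. Call it a *backup* of $j$. Each $j$ has at most $c-1$ backups. Join two members of $J'$ if one is a backup of the other. This graph has average degree at most $2c-2$. By Turán's bound, it has an independent set of size at least $|J'|/(2c-1)>\Delta$. Fix an independent set $T$ of size $\Delta$. Every backup of a member of $T$ lies in $J\setminus T$.

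*(Exchange):* For $I'\subseteq I$ and $T'\subseteq T$, consider the union
$$U':=A\cup\bigcup_{j\in(J\setminus T')\cup I'}G_j.$$
Outside $U$, it contains exactly the outer parts of the indices in $I'$. It contains no element of $P_j$ for $j\in T'$, since these elements are private and avoid $H$. Every other element of $U$ remains covered: if it lies neither in $A$ nor in a private part indexed by $T'$, but belongs to a removed set, then a backup covers it. Therefore
$$\operatorname{weight}(U')=s+\sum_{j\in I'}\operatorname{weight}(G_j\setminus U)-\sum_{j\in T'}\operatorname{weight}(P_j).$$
All summands lie in $\{1,\dots,\Delta\}$. By Lemma 2, we can choose $I'$ and $T'$ non-empty so that $U'$ has weight $s$.

By (3), none of the first $i+1$ vector entries decreases when $U$ is replaced by $U'$. The entries indexed by $I'$ increase. This contradicts the choice of $U$. ∎

Lemma 3 requires small sets. As in Theorem 1, a few guessed axioms establish this condition.

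**Theorem 2.** *Suppose all weights $w(\mathcal D_i)$ are multiples of $1/W$ for an integer $W$. Then all values of $f$, each with a set attaining it, can be computed deterministically and without reasoner calls in time*
$$L^{O((nW)^{1/3})}.$$
*This solves Problem 1 for every threshold, including $t=0$. For SPL, the time is $L^{O(n^{2/3})}$.*

*Proof.* Let $\rho:=\lceil(nW)^{1/3}\rceil$. If $W>n^2$, then $\rho>n$, and we can afford to test all $2^n$ partitions with Lemma 1.

Otherwise $\rho\le n\le W$. Scale the weights to integers with sum $W$, and put $c:=\lceil n/\rho\rceil$ and $\Delta:=\lceil W/\rho\rceil$. Then
$$c\Delta\le4nW/\rho^2\le4\rho.$$
Call an axiom $x$ *small over $Z$* if $C(\{x\})\setminus C(Z)$ has at most $c$ members and weight at most $\Delta$. Fix an order on $U_{\mathbf D}$.

The algorithm enumerates all $Z\subseteq U_{\mathbf D}$ with $|Z|\le2\rho$. For each, it lists in order the axioms $x_1,\dots,x_m$ that are small over $Z$. It then evaluates $f$ on all sets
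$$Z\ \cup\ \{x_j\mid j\in J\}\ \cup\ \{x_j\mid j\le i,\ x_j\notin U_E\},\tag{4}$$
where $0\le i\le m$, $|J|\le12\rho$, $E\subseteq\mathbf D\setminus C(Z)$ and $|E|\le4\rho$. There are at most $(L+1)^{18\rho+1}$ choices altogether.

To see that no value is missed, take any $X\subseteq U_{\mathbf D}$. Starting from $Z=\emptyset$, repeatedly add an axiom of $X$ that is not small over $Z$. Each step covers more than $c$ new diagnoses or more than $\Delta$ new weight. So the process stops with $|Z|\le n/c+W/\Delta\le2\rho$, and all axioms of $X$ are then small over $Z$.

Apply Lemma 3 to $\Omega:=\mathbf D\setminus C(Z)$ and $G_j:=C(\{x_j\})\setminus C(Z)$. The set $C(X)\setminus C(Z)$ is a union of some $G_j$, so a union of the form (2) has the same weight. For $E\subseteq\Omega$, we have $G_j\cap E=\emptyset$ iff $x_j\notin U_E$. Hence the corresponding set (4) has value $f(X)$. For SPL, take $W=n$. ∎

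**Corollary 1.** *Suppose $L$ is polynomial in $n$. An SPL-optimal canonical q-partition can be found in time $2^{O(n^{2/3}\log n)}$. If $W\le n^{2-\varepsilon}$, an ENT-optimal one can be found in time $2^{O(n^{1-\varepsilon/3}\log n)}$.*

**Remark 1.** Theorems 1 and 2 also cover the measures that [1] shows to be equivalent to ENT or SPL on strong q-partitions. These include the Gini index, uncertainty sampling and vote entropy. The later stages of [1], which minimize and enrich a query for a given q-partition, can be applied to our output unchanged. Our time bounds do not include those stages.

### 3.3 Hardness of the Search

We first show that every family of incomparable sets occurs as a set of leading diagnoses. It even occurs in a DPI where non-canonical queries offer no further strong q-partitions.

**Lemma 4.** *Let $\mathbf D$ consist of at least two pairwise incomparable subsets of a finite set $\mathcal K$ of atoms. There is a propositional DPI of polynomial size in which all members of $\mathbf D$ are minimal diagnoses and all strong q-partitions of $\mathbf D$ are canonical.*

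*Proof.* Take $\mathcal B=P=\emptyset$ and
$$N:=\{(\mathcal K\setminus\mathcal D)\cup\{x\}\mid\mathcal D\in\mathbf D,\ x\in\mathcal D\}.$$
By incomparability, no $\mathcal K\setminus\mathcal D_i$ includes a member of $N$. Adding any $x\in\mathcal D_i$ yields a member of $N$. So each $\mathcal D_i$ is a minimal diagnosis.

Let $Q$ have a strong q-partition and let $\mathcal D_j\in\mathbf D^-(Q)$. Then $\mathcal K_j^*\cup Q$ entails some $\nu\in N$; this also holds if it is inconsistent. As $\mathcal K_j^*\not\models\nu$, there is an atom $x\in\nu\cap\mathcal D_j$. For each $\mathcal D_i\in\mathbf D^+(Q)$, the set of atoms $\mathcal K_i^*\cup\mathcal K_j^*$ entails $Q$ and hence $x$. This forces $x\notin\mathcal D_i$. Lemma 1 now applies. ∎

**Encoding Set Systems.** Given sets $G_x\subseteq\Omega$ with $|\Omega|=n\ge2$, introduce additional axioms $y_z$ for $z\in\Omega$ and put
$$\mathcal D_z:=\{x\mid z\in G_x\}\cup\{y_{z'}\mid z'\ne z\}.$$
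These sets are pairwise incomparable. Identify $\mathcal D_z$ with $z$. Every union of sets $G_x$ is then some $C(X)$, and every other $C(X)$ omits at most one element.

**Proposition 1.** *The following problems reduce in polynomial time to deciding whether a canonical goal exists:*

1. *$k$-Clique, with uniform weights and $t=1/(4k)$.*
2. *Vertex Cover on graphs with $M$ edges, with $t=0$. One can achieve either $n=O(M)$ and $W\le n^2$, or uniform weights and $n=O(M^2)$.*

*In particular, the problem is W[1]-hard with parameter $1/t$ and NP-hard at $t=0$.*

*Proof.* Ad 1: By the standard reduction, assume the graph has $k\ge2$ non-empty color classes and $M\ge\binom k2$ edges, each joining different classes. Put $n:=4k^2(M+2)$ and $\beta:=\frac12+t$.

Let $\Omega$ consist of the edges, blocks $B_1,\dots,B_k$, and filler elements bringing the total to $n$. The block sizes differ by at most one and sum to $s:=\beta n-M+\binom k2\le\beta n$. For a vertex $x$ in class $i$, let $G_x$ comprise $B_i$ and all edges with an endpoint in class $i$ other than $x$.

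A union that uses no vertex of some class has size at most
$$\tfrac{k-1}{k}\beta n+M+1=(\tfrac12-t)n-1.$$
A selection of one vertex per class, spanning $a$ edges, has a union of size
$$s+M-a=\beta n+\tbinom k2-a\ge\beta n.$$
Equality holds exactly for cliques. Every union that uses all classes includes the union of such a selection. Finally, $n-1>\beta n$. So a goal exists iff a $k$-clique exists.

Ad 2: Let the graph have $v$ vertices, none isolated, and let the budget be $r$ with $1\le r\le v$. Give each edge weight 1 and each vertex weight $M+1$. Put $W_0:=v(M+1)+M$ and $s:=r(M+1)+M$. Add one *common* element of weight $W_0$ and two fillers of weight $s$. For a vertex $x$, let $G_x$ consist of $x$, its incident edges and the common element.

Then $n=v+M+3=O(M)$, and the total weight is
$$W=2W_0+2s<4(v+1)(M+1)\le n^2.$$
A union of $j\ge1$ sets that covers $a$ edges has weight $W_0+j(M+1)+a$. This equals $W/2$ iff $j=r$ and $a=M$. A set omitting at most one element has weight at least $W-W_0>W/2$. Thus a goal exists iff there is a vertex cover of size $r$.

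For uniform weights, replace each element by as many unit copies as its weight before encoding the set system. ∎

**Remark 2.** Suppose Problem 1 could be solved at $t=0$ in time $2^{O(n^{(1-\varepsilon)/2})}L^{O(1)}$ for SPL, or in time $2^{O(n^{1-\varepsilon})}L^{O(1)}$ for ENT with $W\le n^2$, where $0<\varepsilon<1$. Then Vertex Cover could be solved in time $2^{O(M^{1-\varepsilon})}$. This limits how far Corollary 1 can be improved.

### 3.4 Search Completeness

Whether every strong q-partition is canonical was left open in [1, Section 3.4.2]. It was conjectured in [3, Conjecture 1]. The answer is negative.

**Example 2.** For even $n\ge4$, let $\mathcal K=\{a_1,\dots,a_n\}$ and $P=N=\emptyset$. Let $\mathcal B$ consist of the Horn clauses
$$\neg a_i\vee\neg a_j\ \ (i\ne j),\qquad a_i\to q\ \ (i\le n/2),\qquad\neg a_i\vee\neg q\ \ (i>n/2).$$
The minimal diagnoses are the sets $\mathcal K\setminus\{a_i\}$. By Lemma 1, every canonical q-partition has $|\mathbf D^+|=1$. Yet the query $\{q\}$ has a strong q-partition with two equal sides. Under uniform probabilities it yields one bit of information, whereas canonical queries yield $h(1/n)\to0$.

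**Additional Assumption (∨).** From now on the logic has classical conjunction and disjunction. In particular, $X\cup\{\alpha\vee\beta\}\models\gamma$ iff both $X\cup\{\alpha\}\models\gamma$ and $X\cup\{\beta\}\models\gamma$. Moreover, there is a finite set $V$ of test cases such that a KB is faulty iff it entails a member of $V$.

In propositional or first-order logic with only consistency required, take $V=N$ if $N\ne\emptyset$ and $V=\{\{\bot\}\}$ otherwise. So $|V|=1$ whenever $|N|\le1$. Coherency over a fixed finite signature adds one member per predicate.

For $i\ne j$ and $\emptyset\ne\mathbf S\subsetneq\mathbf D$, define
$$V_{ij}:=\{\nu\in V\mid\mathcal K_i^*\cup\mathcal K_j^*\models\nu\},\qquad \mathbf T(\mathbf S):=\Big\{\mathcal D_j\notin\mathbf S\ \Big|\ \bigcap_{\mathcal D_i\in\mathbf S}V_{ij}\ne\emptyset\Big\}.$$

**Theorem 3.** *Assume (∨), and let $\emptyset\ne\mathbf S\subsetneq\mathbf D$.*

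1. *$\langle\mathbf S,\mathbf D\setminus\mathbf S,\emptyset\rangle$ is a q-partition iff $\mathbf T(\mathbf S)=\mathbf D\setminus\mathbf S$. Hence $\binom n2|V|$ entailment tests determine all strong q-partitions, with a query for each.*
2. *If $|V|=1$, every such partition is a q-partition. It is induced by the query $\{\bigvee_{x\in\mathcal D}x\mid\mathcal D\in\mathbf D\setminus\mathbf S\}$.*

*Proof.* Ad 1: Let $Q$ induce the partition, and let $\mathcal D_j\notin\mathbf S$. Then $\mathcal K_j^*\cup Q\models\nu$ for some $\nu\in V$. For each $\mathcal D_i\in\mathbf S$ we have $\mathcal K_i^*\models Q$, so $\nu\in V_{ij}$. Thus $\mathcal D_j\in\mathbf T(\mathbf S)$.

Conversely, suppose $\mathbf T(\mathbf S)=\mathbf D\setminus\mathbf S$. For each $\mathcal D_j\notin\mathbf S$, put into $Q$ the formula
$$\varphi_j:=\bigvee_{\mathcal D_i\in\mathbf S}\ \bigwedge_{x\in\mathcal D_j\setminus\mathcal D_i}x.$$
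If $\mathcal D_i\in\mathbf S$, then $\mathcal K_i^*\supseteq\mathcal D_j\setminus\mathcal D_i$ for all $j$, so $\mathcal K_i^*\models Q$. For $\mathcal D_j\notin\mathbf S$, choose $\nu\in\bigcap_{\mathcal D_i\in\mathbf S}V_{ij}$. Since
$$\mathcal K_j^*\cup(\mathcal D_j\setminus\mathcal D_i)=\mathcal K_i^*\cup\mathcal K_j^*,$$
each disjunct of $\varphi_j$ entails $\nu$ together with $\mathcal K_j^*$. Hence $\mathcal K_j^*\cup Q$ is faulty.

Ad 2: For $i\ne j$, the KB $\mathcal K_i^*$ contains an axiom of $\mathcal D_j$ and so entails $\bigvee_{x\in\mathcal D_j}x$. On the other hand, by (1), $\mathcal K_j^*\cup\{x\}$ entails the single member of $V$ for every $x\in\mathcal D_j$. Thus $\mathcal K_j^*\cup\{\bigvee_{x\in\mathcal D_j}x\}$ is faulty. ∎

**Corollary 2.** *Assume (∨) and $|V|=1$. Without reasoner calls, one can compute:*

1. *a query that is SPL-optimal among all queries, in $O(L)$ operations;*
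2. *a query that is ENT-optimal among all queries, in $O(L+nW)$ operations, where $W$ is a common denominator of the probabilities;*
3. *for $0<t<\frac12$, a query that is an ENT goal or is ENT-optimal among all queries, in $O(L+2^{1/(2t)}n)$ operations.*

*Proof.* Ad 1: SPL is non-negative and has the parity of $n$. So any $\mathbf S$ of size $\lfloor n/2\rfloor$ is optimal.

Ad 2: The quantity $1-\mathsf{ENT}(Q)$ is the mutual information between diagnosis and answer when members of $\mathbf D^0(Q)$ answer by a fair coin. This channel is the average of two deterministic channels, which move all of $\mathbf D^0(Q)$ to $\mathbf D^+$ and to $\mathbf D^-$, respectively. Both are realized by queries, by Theorem 3(2).

For a fixed input distribution, mutual information is convex in the channel [17, Theorem 2.7.4]. One of these two queries is therefore at least as good as $Q$. It remains to find $\mathbf S$ with $p(\mathbf S)$ closest to $\frac12$. The usual subset-sum dynamic program does so in $O(nW)$ operations.

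Ad 3: Run Algorithm 1 on $n$ distinct singleton sets with the given probabilities. In that instance every bipartition is canonical, and fewer than $1/(2t)$ axioms are heavy. Convert the result by Theorem 3(2) and apply the argument of part 2. ∎

**Remark 3.** The entailments used in Theorem 3(2) persist when test cases are added. Corollary 2 thus remains valid later in a session, provided the leading diagnoses are also minimal diagnoses of an initial DPI with $|V|=1$. Its queries may contain up to $L$ axiom occurrences. We do not claim that they are easiest for the user to answer.

The restriction to $|V|=1$ is essential for efficiency.

**Proposition 2.** *For every $0<\varepsilon<1$, it is NP-hard to find a strong q-partition whose value $\min(|\mathbf D^+|,|\mathbf D^-|)$ is within a factor $n^{1-\varepsilon}$ of the maximum. This holds in propositional logic with two negative test cases, even if all $V_{ij}$ are given.*

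*Proof.* Any non-empty labels $\lambda_{ij}=\lambda_{ji}\subseteq\{1,2\}$ can be realized as the sets $V_{ij}$. Take atoms $\mathcal K=\{a_1,\dots,a_n\}$ and
$$\mathcal B:=\{a_i\wedge a_j\to\nu_c\mid i\ne j,\ c\in\lambda_{ij}\},\qquad N:=\{\{\nu_1\},\{\nu_2\}\}.$$
The minimal diagnoses are the sets $\mathcal K\setminus\{a_i\}$. Say that an index set $S$ *forces* $j\notin S$ if $j$ has label $\{1\}$ with one member of $S$ and label $\{2\}$ with another. By Theorem 3(1), the sets $\mathbf D^+$ of strong q-partitions correspond to the non-empty proper index sets that force nothing.

Given a graph on a vertex set $Y$, use the indices $Y\cup Y'\cup\{g_1,g_2\}$, where $Y'=\{u'\mid u\in Y\}$. Assign these labels:

- $\{1\}$ to the pairs $(u',u)$;
- $\{2\}$ to the pairs $(u',v)$ with $v$ adjacent to $u$;
- $\{c\}$ to $(g_c,u)$ and $\{3-c\}$ to $(g_c,u')$;
- $\{1,2\}$ to all other pairs.

A non-empty independent set $S\subseteq Y$ forces nothing and has size below $n/2$. So the maximum is at least the independence number.

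Conversely, let $S$ be a non-empty proper set that forces nothing. It cannot contain both $g_1$ and $g_2$, since these force all other indices. It cannot meet both $Y$ and $Y'$, since it would then have to contain both $g_1$ and $g_2$. For adjacent $u,v$, the pair $u,v$ forces $u'$, and the pair $u',v'$ forces $u$. So $S$ contains neither pair.

Hence $S$ yields an independent set of size at least $\max(1,|S|-1)\ge|S|/2$. Since $n=2|Y|+2$, the claim follows from the NP-hardness of approximating Maximum Independent Set within $|Y|^{1-\delta}$ for every $\delta>0$ [18]. ∎

## 4 Summary and Conclusion

Our results strengthen the search theorem of [1] in three ways.

1. *Positive thresholds:* For ENT and SPL, its guarantee is attainable in polynomial time at every fixed positive relative threshold. The time is linear if the average diagnosis size is also bounded.
2. *Threshold zero:* An exactly optimal canonical q-partition can be found in time $L^{O(n^{2/3})}$ for SPL and $L^{O((nW)^{1/3})}$ for ENT.
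3. *Completeness:* Canonical q-partitions can be far from optimal. Under (∨), pairwise entailment tests determine all strong q-partitions. If also $|V|=1$, ENT and SPL can be optimized over all queries without a reasoner.

Theorems 1 and 2 do not cover measures that combine cardinality with probability, such as RIO and KL in [1]. Theorem 2 is a worst-case bound with large constants, and we make no claim about its practical speed. For SPL, a gap remains between its exponent $2/3$ and the exponent $1/2$ in Remark 2.

## References

[1] P. Rodler. Towards better response times and higher-quality queries in interactive knowledge base debugging. arXiv:1609.02584.

[2] P. Rodler, W. Schmid, K. Shchekotykhin. Scalable computation of optimized queries for sequential diagnosis. arXiv:1612.04791.

[3] P. Rodler, W. Schmid, K. Schekotihin. Inexpensive cost-optimized measurement proposal for sequential model-based diagnosis. arXiv:1705.09879.

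[4] P. Rodler, W. Schmid, K. Schekotihin. A generally applicable, highly scalable measurement computation and optimization approach to sequential model-based diagnosis. arXiv:1711.05508.

[5] P. Rodler. Sequential model-based diagnosis by systematic search. *Artificial Intelligence*, 2023.

[6] J. de Kleer, B. C. Williams. Diagnosing multiple faults. *Artificial Intelligence* 32, 1987.

[7] H. Nikpey, S. Sarkar, S. Saeedi Bidokhti. Group testing with general correlation using hypergraphs. arXiv:2412.17751.

[8] B. Lin, Y. Chen. The parameterized complexity of $k$-edge induced subgraphs. arXiv:1105.0477.

[9] S. Sahni. Approximate algorithms for the 0/1 knapsack problem. *Journal of the ACM* 22, 1975.

[10] G. Borradaile, B. Heeringa, G. Wilfong. The knapsack problem with neighbour constraints. arXiv:0910.0777.

[11] L. Gourvès, J. Monnot, L. Tlilane. Subset sum problems with digraph constraints. arXiv:1609.01078.

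[12] F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Transactions on Algorithms* 16, 2020.

[13] M. R. Cerioli, H. Everett, C. M. H. de Figueiredo, S. Klein. The homogeneous set sandwich problem. *Information Processing Letters* 67, 1998.

[14] S. Chen, T. Jiang, Y. Zhu. Subexponential-time exact-one hitting set. arXiv:2611.00994.

[15] T. Koana, S. Kumabe, J. Nederlof. Subexponential-time algorithms for $k$-set cover and Hamiltonicity via containers. arXiv:2612.05927.

[16] J.-L. Lambert. Une borne pour les générateurs des solutions entières positives d'une équation diophantienne linéaire. *C. R. Acad. Sci. Paris, Série I* 305, 1987.

[17] T. M. Cover, J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[18] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3, 2007.
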